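# How Informative Can One Optimal Trajectory Be? Noise Limits of Data-Driven Inverse LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much noise direct data-driven inverse optimal control can tolerate on the most favorable linear time-invariant (LTI) plant. The data are copies of one finite-horizon linear quadratic (LQ) optimal trajectory in white Gaussian noise, and the weights lie in a box around the identity. For $m$ inputs and $p$ outputs, let $q=m+p$ and $L=1+\ln(q/m)$. We prove that for every plant, horizon and initial state, recovering the weights from the inputs with small relative error $\varepsilon$ requires a total signal-to-noise ratio $\Lambda$ of order at least $q^3/(mL^2\varepsilon^2)$. The bound becomes $q^3/(m\varepsilon^2)$ for plants of gain at most one, and $q^2/\varepsilon^2$ if the gain is unrestricted and the outputs are also observed. We construct plants on which the bi-level estimator attains each bound up to an absolute constant, on the whole box in the unit-gain case and on a sufficiently small box in the other two. For gain at most one and $mq\le\Lambda\le q^3/m$, we also show that the minimax relative imitation risk on the least favorable plant has order $\sqrt{mq/\Lambda}$.

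## 1 Introduction

Inverse optimal control (IOC) recovers the cost that an agent minimizes from the way the agent moves [2]. The recovered cost is used both to explain the agent's intention and to reproduce its behavior. Since demonstrations are noisy, one needs to know how much data each purpose requires.

For finite-horizon LQ problems, identifiability conditions and consistent estimators are given in [3–5], and the receding-horizon case is treated in [6]. Risk consistency of bi-level inverse optimization goes back to [7].

Qu, He and Duan [1] introduced a direct data-driven method (3DIOC) that learns the weights $Q,R$ from one offline trajectory and one optimal trajectory. They give a rank condition for identifiability and observe that a short horizon protects the agent's intention. For noisy data, they bound the sensitivity through the spectral gap of a Karush–Kuhn–Tucker (KKT) matrix and prove that a bi-level estimator is risk consistent. They do not determine how large the gap can be or how fast the risk converges.

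Later quantitative results also depend on the conditioning of the instance. Yu and Ni [8] prove perturbation bounds for continuous-time inverse LQR in terms of three conditioning indices. Schlaginhaufen and Kamgarpour [9] prove a local minimax bound for inverse reinforcement learning in the norm of the problem's own Hessian. For forward control, the lower bounds of [10] are expressed through a Fisher information matrix. To our knowledge, the best conditioning that any plant can offer in inverse LQ control has not been determined.

We determine it up to absolute constants. A model-free method places no restriction on the order of the plant, so the answer involves only the numbers of inputs and outputs. The contributions are the following.

- We bound the Fisher information of one optimal trajectory, uniformly over plants, horizons and initial states, for weights between $I/2$ and $3I/2$. We construct plants whose spectral gap at the identity attains the bound. With input observations, unrestricted gain improves the best gap by exactly a logarithmic factor.
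- We derive lower bounds for every estimator of the weights under Gaussian noise. The bi-level estimator of [1] attains them on the constructed plants, in the ranges shown in Table 1.
- For plants of gain at most one, we find the worst-case minimax imitation risk between the imitation and identification thresholds. With one input and fixed small accuracy, imitation is always possible at a signal-to-noise ratio of order $p$, whereas identification always needs order $p^3$.

Section 2 formulates the problem. Section 3 treats the spectral gap, and Section 4 treats identification and imitation. Section 5 concludes, and the appendices contain the proofs.

**Table 1.** Overview, up to absolute constants. The error $\varepsilon$ is small compared with the radius of the weight box.

| Regime | Gain | Observed | $F$ | Best squared gap | $\Lambda$ needed | Attained on |
|---|---|---|---|---|---|---|
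| (a) | $\le1$ | $u$, or $(y,u)$ | $m$ | $m/q^2$ | $q^3/(m\varepsilon^2)$ | whole box |
| (b) | any | $u$ | $mL^2$ | $mL^2/q^2$ | $q^3/(mL^2\varepsilon^2)$ | small box |
| (c) | any | $(y,u)$ | $q$ | $1/q$ | $q^2/\varepsilon^2$ | small box |

**Notations.** Throughout, $q=m+p$ and $L=1+\ln(q/m)$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if this holds both ways. The norm $\|\cdot\|$ is Euclidean, spectral or $L^2$. The Frobenius norm of a matrix or linear map is $\|\cdot\|_F$, and $\|\cdot\|_{S_r}$ is the $\ell_r$ norm of the singular values. The unit vectors of $\mathbb R^q$ are $e_1,\dots,e_p$ (outputs) and $f_1,\dots,f_m$ (inputs). Constant matrices act on signals at each time step, and $\xi$ denotes a standard Gaussian vector.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Description

Over a horizon $N$, an LTI plant with a given initial state satisfies
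$$y=Ku+b. \tag{1}$$
Here $K$ is the block lower-triangular Toeplitz matrix of the Markov parameters $G_0,\dots,G_{N-1}\in\mathbb R^{p\times m}$, and $b$ is the free response. In the notation of [1], $K=K_f$ and $b=K_pz_{\rm ini}$. We call a pair $(K,b)$ with $b\ne0$ an *instance*, and $\|K\|$ its *gain*.

Every instance comes from a plant. Continue the impulse response by $N$ terms whose first columns are the samples of $b$, and take a minimal realization. An impulse on the first input, applied $N$ steps before the start, then produces the free response $b$.

Let $\mathcal W$ be the space of symmetric matrices $W=\operatorname{diag}(Q,R)$ with the Frobenius norm. Its traceless subspace $\mathcal W_0$ has dimension $d$, where $q^2/4\le d\le q^2$. For $0<\rho\le1/2$, put
$$\mathcal D_\rho=\{W\in\mathcal W:\|W-I\|\le\rho\},\qquad \mathcal D=\mathcal D_{1/2}.$$
Every weight box of the kind used in [1] contains a positive multiple of some $\mathcal D_\rho$.

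Let $w_W=(y_W,u_W)$ minimize $\sum_k(y_k^TQy_k+u_k^TRu_k)$ subject to (1). Write $z=w_I$ and $\mathcal E=\|z\|^2>0$. Let $P$ be the orthogonal projector onto $V=\{(Ku,u)\}$. Optimality means $PWw_W=0$. For $W=I+\Delta\in\mathcal D$ this gives $w_W=z-P\Delta w_W$, so
$$w_W=\sum_{k\ge0}(-P\Delta)^kz. \tag{2}$$

**Assumption 1 (Data).** The instance is known exactly and does not depend on $W$. The data are $\mathcal T$ independent copies of $o_W+\sigma\xi$. Either $o_W=u_W$ (input observation) or $o_W=w_W$ (full observation).

Input observation is the setting of the noisy bi-level problem in [1], with Gaussian noise and with $z_{\rm ini}$ serving only to fix the initial state. Exact knowledge of the instance can only help an estimator. The total signal-to-noise ratio is
$$\Lambda=\mathcal T\mathcal E/\sigma^2 .$$

The *bi-level estimator* over a set of weights is a global minimizer of $\|\bar o-o_W\|^2$ on that set, where $\bar o$ is the sample mean. As in [1], the error of a positive definite estimate is
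$$\operatorname{err}(\hat W,W)=\inf_{\alpha>0}\frac{\|\alpha\hat W-W\|_F}{\|W\|_F}.$$
This is the sine of the angle between the two matrices, so it is symmetric and satisfies the triangle inequality.

We consider three regimes, each with its own factor $F$:

- **(a)** $\|K\|\le1$, either observation model, and $F=m$;
- **(b)** arbitrary $K$, input observation, and $F=mL^2$;
- **(c)** arbitrary $K$, full observation, and $F=q$.

**Problem 1.** In each regime, find the smallest error that any instance and any estimator can guarantee at a given $\Lambda$.

### 2.2 Preliminary: Time Reversal and the Riesz Projection

Identify a signal $(v_0,\dots,v_{N-1})$ with the polynomial $\sum_kv_{N-1-k}s^k$. Integrals over the circle $s=e^{\mathrm i\omega}$ use the measure $d\omega/2\pi$. Let $\Pi_+$ be the projector onto the nonnegative Fourier modes, let $H^2$ be its range, and put $\Pi_-=I-\Pi_+$.

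In these coordinates $K^T$ is multiplication by $G(s)^T$ modulo $s^N$, where $G(s)=\sum_tG_ts^t$. Hence
$$H^2\ominus V=\{(y,u)\in H^2:\ u+G^Ty\equiv0 \bmod s^N\}. \tag{3}$$
We use two classical results.

**Lemma 1 (Beurling–Lax–Halmos [11]).** If a closed subspace of $H^2(\mathbb C^q)$ is invariant under multiplication by $s$ and contains $s^NH^2$, then it equals $\Theta H^2$. Here $\Theta$ is a bounded analytic $q\times q$ function that is unitary almost everywhere on the circle.

**Lemma 2 (Matrix Riesz theorem).** For $r\ge4$ and square-integrable matrix functions $X$ of any size,
$$\int\|\Pi_-X\|_{S_r}^2\lesssim r^2\int\|X\|_{S_r}^2 .$$

The dependence on $r$ is obtained as follows. The norm of $\Pi_-$ on $L^r(S_r)$ is $O(r)$ [12, 13]. The vector-valued Calderón–Zygmund theorem [14, Section 5.6] then gives a weak $(1,1)$ constant $O(r)$. Marcinkiewicz interpolation between the exponents $1$ and $r\ge4$ gives the $L^2$ bound at the cost of an absolute factor.

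## 3 The Best Possible Spectral Gap

### 3.1 An Upper Bound for Every Plant

Let $J_W$ be the derivative of $W\mapsto o_W$, and let $J=J_I$. The Fisher information is $\mathcal TJ_W^TJ_W/\sigma^2$. By (2), $J\Delta$ is the observed part of $-P\Delta z$.

**Definition 1 (Gap).** The gap of an instance is
$$g=\min\{\|J\Delta\|/\sqrt{\mathcal E}:\ \Delta\in\mathcal W_0,\ \|\Delta\|_F=1\}.$$

For input observation and $\Delta=\operatorname{diag}(\Delta_Q,\Delta_R)$,
$$J\Delta=-(I+K^TK)^{-1}(K^T\Delta_Qy_I+\Delta_Ru_I).$$
The last factor is the KKT matrix $\tilde\Phi$ of [1] applied to $\Delta$. Thus $g>0$ is exactly the rank condition of [1, Theorem 1] at $W=I$. When $\|K\|\le1$, the number $g\sqrt{\mathcal E}$ is also the spectral gap of $\tilde\Phi$, up to an absolute factor.

**Theorem 1 (Information Bound).** In each regime, every instance satisfies $\|J_W\|_F^2\lesssim F\mathcal E$ for all $W\in\mathcal D$. In particular, $g^2\lesssim F/q^2$.

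*Proof.* See Appendix A.

### 3.2 Plants Attaining the Bound

For regime (a) we give an explicit plant made of delay lines. Let $n_0$ be the least power of two with $n_0\ge\max(m,p)$. Let $(c_{ia})$ be a $p\times m$ corner of an orthogonal Hadamard matrix of order $n_0$, so that $c_{ia}=\pm n_0^{-1/2}$. Connect input $a$ to output $i$ with gain $c_{ia}$ and delay $(i-1)+p(a-1)$. Denote by $K_0$ the Toeplitz matrix of this plant over $N_0=2mp$ steps.

Now multiply every delay by $M=pN_0$ and take the horizon $N=MN_0=4m^2p^3$. The residue classes of time modulo $M$ form $M$ decoupled copies of $K_0$. In the $j$th copy, let the free response be the $j$th unit vector of $\mathbb R^{pN_0}$. We call this the *delay instance*.

**Proposition 1.** The delay instance has gain at most one. With $T_W=Q\otimes R^{-1}$, all $W,W'\in\mathcal D$ satisfy
$$\frac{\|o_W-o_{W'}\|^2}{\mathcal E}\asymp\frac{\|T_W-T_{W'}\|_F^2}{pq}\gtrsim\frac mq\operatorname{err}(W,W')^2 \tag{4}$$
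under either observation model.

*Proof.* See Appendix B.

For regimes (b) and (c) we work with limits of plants.

**Definition 2 (Lossless Pair).** A lossless pair $(\Psi,h)$ consists of a measurable $q\times p$ function with $\Psi^*\Psi=I$ on the circle and a unit vector $h\in H^2(\mathbb C^p)$, both with real Fourier coefficients. Put
$$\mathcal J\Delta=\Delta\Psi h-\Psi\,\Pi_+(\Psi^*\Delta\Psi h). \tag{5}$$
The *information form* of the pair sends $\Delta\in\mathcal W$ to the squared norm of the observed rows of $\mathcal J\Delta$. For a fixed observation model, let $\mathcal I$ be the closure of the set of these quadratic forms.

The function $\Psi$ need not be analytic or continuous, which makes lossless pairs easy to design.

**Lemma 3 (Realization).** Every form in $\mathcal I$ is a limit of the forms $\Delta\mapsto\|J\Delta\|^2/\mathcal E$ of instances.

**Lemma 4 (Mixing).** The set $\mathcal I$ is convex. It is invariant under the substitutions $\Delta\mapsto U^T\Delta U$ with $U\in O(p)\times O(m)$.

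*Proofs.* See Appendix C.

Convexity and symmetrization of information matrices are standard tools of experiment design [15]. Lemmas 3 and 4 make them available for a single trajectory of a single plant.

**Theorem 2 (Optimal Gap).** For all $m,p\ge1$ and in each regime, the supremum of $g^2$ over instances is $\asymp F/q^2$.

*Proof.* See Appendix D.

**Remark 1.** The logarithm in regime (b) comes from the end of the horizon. In our construction, the outputs that share an input are coupled to it in disjoint narrow frequency bands, and each changes sign across its band. The terminal condition acts as $\Pi_+$, which turns each sign change into a logarithmic peak. Logarithmic growth with the matrix size is known for the matrix Carleson embedding and for matrix paraproducts [16, 17]. Our upper bound borrows the usual device of choosing a Schatten exponent of logarithmic size.

## 4 Limits of Bi-level Estimation

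### 4.1 Identification of the Weights

**Theorem 3 (Identification).** Let Assumption 1 hold and let $0<\rho\le1/2$.

(i) In each regime, every instance and every estimator satisfy
$$\sup_{W\in\mathcal D_\rho}\mathbb E\operatorname{err}(\hat W,W)^2\gtrsim\min\Big\{\rho^2,\frac{q^3}{F\Lambda}\Big\}. \tag{6}$$

(ii) In regime (a), on the delay instance, the bi-level estimator over $\mathcal D_\rho$ satisfies the reverse inequality for all $\Lambda>0$.

(iii) In each of regimes (b) and (c), there are an instance and a radius $\rho_0(m,p)>0$ such that the bi-level estimator over $\mathcal D_\rho$ satisfies the reverse inequality for all $\rho\le\rho_0$ and $\Lambda>0$.

*Proof.* See Appendix E.

Corollary 1 of [1] shows, by counting equations, that exact identification needs $N\gtrsim q^2/m$. Theorem 3 gives a counterpart for noisy data.

**Corollary 1 (Intention Protection under Noise).** Let $\eta=\mathcal E/(qN\sigma^2)$ be the signal-to-noise ratio per channel and per step. Under input observation, suppose that some estimator has mean squared error at most $\varepsilon^2$ throughout $\mathcal D$, where $\varepsilon$ is below a small absolute constant. Then, whatever the instance,
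$$\mathcal TN\eta\gtrsim\frac{q^2}{mL^2\varepsilon^2}.$$

*Proof.* Apply (6) in regime (b) with $\rho=1/2$ and $\Lambda=\mathcal TqN\eta$. ∎

### 4.2 Imitation of the Trajectory

Under input observation, the excess risk in [1, Corollary 3] equals $\|u_{\hat W}-u_W\|^2$. The enumeration algorithm of [1] searches a net of the weight box, whose size is exponential in $q^2$. At fixed imitation accuracy and bounded gain, a list of size exponential in $mq$ is enough.

**Theorem 4 (Imitation).** Let Assumption 1 hold with input observation.

(i) For every instance with $\|K\|\le1$ and every $0<\varepsilon\le1$, there is a set $\mathcal N\subset\mathcal D$ with $\ln|\mathcal N|\lesssim mq/\varepsilon^2$ and
$$\max_{W\in\mathcal D}\min_{W'\in\mathcal N}\|u_W-u_{W'}\|\le\varepsilon\sqrt{\mathcal E}.$$
If $\Lambda\ge mq$ and $\varepsilon^4=mq/\Lambda$, the bi-level estimator over $\mathcal N$ satisfies
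$$\sup_{W\in\mathcal D}\mathbb E\|u_{\hat W}-u_W\|^2\lesssim\mathcal E\sqrt{mq/\Lambda}.$$

(ii) For every $\Lambda$ with $mq\le\Lambda\le q^3/m$, there is an instance with $\|K\|\le1$ on which every estimator $\hat u$ satisfies
$$\sup_{W\in\mathcal D}\mathbb E\|\hat u-u_W\|^2\gtrsim\mathcal E\sqrt{mq/\Lambda}.$$

*Proof.* See Appendix F.

### 4.3 Discussion

**Case 1: The gain is at most one.** At fixed small accuracy, imitation is possible on every plant once $\Lambda$ has order $mq$. Identification is possible on no plant until $\Lambda$ has order $q^3/m$. When $p\gg m$, a small imitation risk therefore says little about the weights over a wide range of noise levels.

**Case 2: The gain is unrestricted.** With input observation, large gain reduces the best-case requirement by at most a factor of order $L^2$. Observing the outputs reduces it, on small boxes, by a further factor of order $q/(mL^2)$. The outputs are redundant for exact data, as noted in [1], but this factor is the cost of discarding them for noisy data.

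The results have the following limits. The instances in Theorem 3(iii) come from a limiting argument, which gives no bounds on their gain, their horizon or $\rho_0$. We do not prove that (6) is attained on the whole box in regimes (b) and (c), or by plants of a prescribed order. The upper bounds concern global minimizers and make no claim about running time.

## 5 Conclusion

We determined, up to absolute constants, the largest spectral gap that one LQ-optimal trajectory can provide at the identity weights. The underlying information bound limits every estimator on every LTI plant under Gaussian noise, and suitable plants attain the limit on the boxes listed in Table 1. For plants of gain at most one, imitation at fixed accuracy is possible at a signal-to-noise ratio smaller by a factor of order $(q/m)^2$. The imitation risk for unrestricted gain remains open.

## Appendix A. Proof of Theorem 1

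First let $W=I$. We bound $\|J\|_F^2$ by summing over matrix units, since they are orthonormal and their span contains $\mathcal W$.

*Regime (c).* The sum of $\|\Delta z\|^2$ over all $q\times q$ matrix units is $q\mathcal E$, and $P$ is a contraction.

*Regime (a).* Since $I+K^TK\succeq I$, every signal $x=(x_y,x_u)$ satisfies $\|Px\|\le\|K^Tx_y+x_u\|$. Fix any signal $v=(y,u)$ and sum $\|P\Delta v\|^2$ over the matrix units of the two diagonal blocks.

The input block contributes at most $m\|u\|^2$. The output block contributes at most $\sum_{i,j,a}\|K_{ia}^Ty^j\|^2$. Here $y^j$ is the $j$th output channel, and $K_{ia}$ is the scalar Toeplitz matrix from input $a$ to output $i$.

Let $\check y^j$ be the time reversal of $y^j$. The Toeplitz structure gives $\|K_{ia}^Ty^j\|=\|K_{ia}\check y^j\|$, and $\sum_i\|K_{ia}\check y^j\|^2\le\|K\|^2\|y^j\|^2$. Therefore
$$\|\Delta\mapsto P\Delta v\|_F^2\le m\max(1,\|K\|^2)\|v\|^2\quad\text{on }\mathcal W. \tag{7}$$
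Take $v=z$.

*Regime (b).* By (3) and Lemma 1, $H^2\ominus V=\Theta H^2$ after complexification. Hence $Px=\Theta\,\Pi_-(\Theta^*x)$ for $x\in H^2$.

Let $\Theta_u$ consist of the $m$ input rows of $\Theta$, and let $z^j$ be the $j$th channel of $z$. Summing over all matrix units gives
$$\|J\|_F^2\le\sum_{j=1}^q\int\|\Theta_u\,\Pi_-(\Theta^*z^j)\|_F^2 .$$
The matrix $\Theta_u$ has $m$ singular values, all equal to one. Hölder's inequality for Schatten norms therefore gives $\|\Theta_uX\|_F\le m^{1/2-1/r}\|X\|_{S_r}$. Also $\|\Theta^*z^j\|_{S_r}=q^{1/r}|z^j|$. By Lemma 2,
$$\|J\|_F^2\lesssim mr^2(q/m)^{2/r}\mathcal E .$$
The choice $r=4L$ gives $\|J\|_F^2\lesssim mL^2\mathcal E$.

*General $W\in\mathcal D$.* The substitution $w'=W^{1/2}w$ gives an instance with $K'=Q^{1/2}KR^{-1/2}$. It satisfies $\|K'\|\le\sqrt3\|K\|$ and $\mathcal E'\le3\mathcal E/2$. The vector $J_W\Delta$ is obtained from $J'(W^{-1/2}\Delta W^{-1/2})$ by applying $W^{-1/2}$ or its input block. As $\|W^{-1}\|\le2$, the bounds above transfer with absolute constants.

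Finally, $dg^2\mathcal E\le\|J\|_F^2$ and $d\ge q^2/4$. ∎

## Appendix B. Proof of Proposition 1

The symbol of $K_0$ is $\operatorname{diag}(s^{i-1})\,(c_{ia})\operatorname{diag}(s^{p(a-1)})$. Hence $\|K\|=\|K_0\|\le1$. It follows that $\|w_W-w_{W'}\|\asymp\|u_W-u_{W'}\|$, so it suffices to treat inputs. Moreover,
$$\mathcal E=\operatorname{tr}(I+K_0K_0^T)^{-1}\asymp pN_0.$$

Put $A_W=R^{-1}K_0^TQ$. The optimal inputs of the $M$ copies are the columns of $U_W=-(I+A_WK_0)^{-1}A_W$, and
$$U_W-U_{W'}=(I+A_{W'}K_0)^{-1}(A_{W'}-A_W)(I+K_0A_W)^{-1}.$$
We have
$$I+A_WK_0=R^{-1}(R+K_0^TQK_0),\qquad I+K_0A_W=(Q^{-1}+K_0R^{-1}K_0^T)Q .$$
On $\mathcal D$, these matrices and their inverses have norm $\lesssim1$. Thus $\|u_W-u_{W'}\|\asymp\|A_W-A_{W'}\|_F$.

The nonzero Markov parameters of $K_0$ are the $mp$ matrix units multiplied by $\pm n_0^{-1/2}$. Each occurs between $N_0/2$ and $N_0$ times in $K_0$. Since $n_0\asymp q$,
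$$\|A_W-A_{W'}\|_F^2\asymp(N_0/q)\|T_W-T_{W'}\|_F^2 .$$
This proves the first part of (4).

For the second part, write $X=Q'Q^{-1}=xI+X_0$ and $Y=R'R^{-1}=yI+Y_0$, where $X_0,Y_0$ are traceless and $x,y>0$. Then
$$(I\otimes R')(T_{W'}-T_W)(Q^{-1}\otimes I)=X\otimes I-I\otimes Y .$$
The squared Frobenius norm of the right side is
$$m\|X_0\|_F^2+p\|Y_0\|_F^2+mp(x-y)^2\ \ge\ \min(m,p)\,\|W'W^{-1}-\alpha I\|_F^2,$$
where $\alpha=x$ if $p\ge m$ and $\alpha=y$ otherwise. Since $\|W'\|_F^2\ge q/4$, we obtain
$$\|T_W-T_{W'}\|_F^2\gtrsim\min(m,p)\,q\operatorname{err}(W,W')^2\ge mp\operatorname{err}(W,W')^2 .$$
This completes the proof. ∎

## Appendix C. Proofs of Lemmas 3 and 4

### Proof of Lemma 3

It suffices to approximate the form of one lossless pair. Formula (5) reads $\mathcal J\Delta=(I-P_\Psi)\Delta\Psi h$, where $P_\Psi$ is the orthogonal projector of $L^2$ onto $\Psi H^2$. This expression makes sense for every bounded $\Psi$ with $\Psi^*\Psi$ uniformly positive definite. It has three properties.

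- Among isometric $\Psi$, it is continuous under almost everywhere convergence, by (5) and dominated convergence.
- It is continuous under uniform convergence. Indeed, $P_\Psi=A(A^*A)^{-1}A^*$, where $A:H^2\to L^2$ is multiplication by $\Psi$.
- Multiplying $\Psi$ by a power of $s$ multiplies $\mathcal J\Delta$ by the same power, so the information form is unchanged.

*Step 1: Reduction to a polynomial.* On $0\le\omega\le\pi$, approximate $\Psi$ by isometric step functions. The complex $q\times p$ isometries form a path-connected set. We may therefore bridge the jumps on short intervals and arrange real values at $\omega=0$ and $\omega=\pi$. Extension by conjugation gives a continuous isometric function with real Fourier coefficients.

Approximate this function uniformly by a Fejér mean and multiply by a power of $s$. The result, again called $\Psi$, is a real polynomial matrix.

Next add an arbitrarily small real constant matrix, chosen so that the output block $\Psi_y(0)$ is invertible and $\Psi(s)$ has rank $p$ for every $s\in\mathbb C$. Such a constant exists. Rank-deficient complex $q\times p$ matrices have codimension $m+1\ge2$, so the unsuitable constants lie in a proper algebraic subset.

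The maximal minors of $\Psi$ now have no common zero. Hence $\Psi$ has a polynomial left inverse. All these changes alter the form and $\|\Psi h\|$ by arbitrarily small amounts.

*Step 2: The plant.* Define the formal power series $G^T=-\Psi_u\Psi_y^{-1}$. Let $K_N$, $V_N$ and $P_N$ correspond to its first $N$ coefficients. By (3), the spaces $H^2\ominus V_N$ decrease to
$$\{(y,u)\in H^2:u+G^Ty=0\}.$$
This space contains $\Psi H^2$. Conversely, each of its elements equals $\Psi k$ for the formal series $k=\Psi_y^{-1}y$, and the polynomial left inverse shows that $k\in H^2$. So the limit space is $\Psi H^2$, and $P_N\to I-P_\Psi$ strongly on $H^2$.

*Step 3: The trajectory.* Let $z_N=(y,u)$ be the truncation of $\Psi h$ to degrees below $N$. It is orthogonal to $V_N$. It is therefore the optimal trajectory at $W=I$ for $b=y-K_Nu$, and $b\ne0$ once $z_N\neq0$. Since $z_N\to\Psi h$, we get $P_N\Delta z_N\to\mathcal J\Delta$ and $\mathcal E\to\|\Psi h\|^2$. ∎

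### Proof of Lemma 4

Replacing $\Psi$ by $U\Psi$ replaces $\mathcal J\Delta$ by $U\mathcal J(U^T\Delta U)$. This gives the invariance.

For convexity, define the isometry $(S_MX)(s)=s^MX(s^{2M})$. For fixed $\chi\in L^\infty$ and $X\in L^2$, as $M\to\infty$,
$$\|\Pi_+(\chi S_MX)-\chi S_M\Pi_+X\|\to0,\qquad \int\chi\,|S_MX|^2\to\|X\|^2\int\chi . \tag{8}$$
By density it suffices to check (8) for trigonometric polynomials. For $X=s^k$ we have $S_MX=s^{M(2k+1)}$, so the first expression is the norm of a tail of the Fourier series of $\chi$. The second limit follows from the Riemann–Lebesgue lemma.

Take lossless pairs $(\Psi_a,h_a)$ for $a=1,2$, and let $0<\lambda<1$. Let $\chi_1$ be the indicator of $|\omega|<\lambda\pi$, and let $\chi_2=1-\chi_1$. Put
$$\Psi(s)=\sum_a\chi_a\Psi_a(s^{2M}),$$
and let $h$ be the normalization of $\Pi_+\sum_a\chi_aS_Mh_a$. For large $M$ this is a lossless pair. By (8), with errors measured in $L^2$,
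$$h=\sum_a\chi_aS_Mh_a+o(1),\qquad \mathcal J\Delta=\sum_a\chi_aS_M\mathcal J_a\Delta+o(1).$$
By (8) again, its form tends to the combination of the two given forms with weights $\lambda$ and $1-\lambda$. ∎

## Appendix D. Proof of Theorem 2

The upper bounds are in Theorem 1. In regime (a), apply (4) with $W=I$ and $W'=I+t\Delta$ for a unit $\Delta\in\mathcal W_0$. Since $\operatorname{err}(W,W')\sim|t|/\sqrt q$ as $t\to0$, we get $g^2\gtrsim m/q^2$.

For (b) and (c), decompose $\mathcal W_0$ orthogonally into three parts:

- the line spanned by $\Delta_0=\operatorname{diag}(mI_p,-pI_m)$;
- the traceless input weights;
- the traceless output weights.

The nonzero parts are irreducible and pairwise inequivalent under $O(p)\times O(m)$. The group average of a form therefore has no cross terms. On each part it equals $\|\Delta\|_F^2$ times the *mean eigenvalue* of the original form there, that is, its trace divided by the dimension.

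By Lemma 4, these averages belong to $\mathcal I$. It is thus enough to find, for each nonzero part, a lossless pair with mean eigenvalue $\gtrsim F/q^2$ on that part. Mixing the averages with equal weights and applying Lemma 3 then proves the theorem. Note that $F/q^2\le4/q$, because $1+\ln x\le2\sqrt x$.

*The line.* Take the constant $\Psi$ with columns $(e_1+f_1)/\sqrt2,e_2,\dots,e_p$, and let $h$ be the first unit vector. The input part of $\mathcal J\Delta_0$ has squared norm $q^2/8$, while $\|\Delta_0\|_F^2=mpq$. The ratio is at least $1/(2q)$.

*Input weights, $m\ge2$.* Take the columns $f_1,e_2,\dots,e_p$ and the same $h$. For $a\ge2$, the orthonormal matrices $(f_af_1^T+f_1f_a^T)/\sqrt2$ are sent to $f_a/\sqrt2$. The dimension is $(m-1)(m+2)/2$, so the mean eigenvalue is at least $1/(m+2)$.

*Output weights, $p\ge2$.* For $j<p$, use the orthonormal matrices
$$\Delta_j=(e_je_p^T+e_pe_j^T)/\sqrt2 .$$
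Let the last column of $\Psi$ be $e_p$, and let $h$ be the last unit vector. Then $\Delta_j\Psi h=e_j/\sqrt2$.

In regime (c), let the $j$th column be $se_j$ for $j<p$. Then $\Pi_+(\Psi^*e_j)=0$, so $\mathcal J\Delta_j=e_j/\sqrt2$. The mean eigenvalue is at least $1/(p+2)$.

In regime (b), put $\nu=\min(m,p-1)$ and $k=\lfloor(p-1)/\nu\rfloor$. For $0\le i\le k$, let $\chi_i$ be the indicator of $|\omega|<\alpha_i$, where $\alpha_i=\pi/3+i\pi/(3k)$. For $1\le i\le k$, set
$$\psi_i=\chi_i-\chi_{i-1},\qquad \phi_i=\chi_i+\chi_{i-1}-1 .$$
Then $\phi_i^2+\psi_i^2=1$, and the $\psi_i$ are indicators of disjoint sets of measure $1/(3k)$.

Label $k\nu$ of the indices $j<p$ by the pairs $(i,a)$ with $i\le k$ and $a\le\nu$. For $j=(i,a)$, let the $j$th column of $\Psi$ be $\phi_ie_j+\psi_if_a$. For all other $j$, let it be $e_j$. These columns are orthonormal. For $j=(i,a)$, the input part of $\mathcal J\Delta_j$ is
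$$-\psi_i\,(\Pi_+\phi_i)\,f_a/\sqrt2 .$$

Summing the Fourier series gives
$$\operatorname{Im}\Pi_+\chi_l(\omega)=\sum_{n\ge1}\frac{\sin n\alpha_l\,\sin n\omega}{\pi n}=\frac1{2\pi}\ln\left|\frac{\sin((\omega+\alpha_l)/2)}{\sin((\omega-\alpha_l)/2)}\right| .$$
Suppose $\alpha_{i-1}<\omega<\alpha_i$ and $l\in\{i-1,i\}$. The numerator is at least $\sqrt3/2$, and the denominator is at most $\pi/(6k)$ in modulus. Their ratio exceeds $1.6k$. Using conjugate symmetry for $\omega<0$, we get $|\Pi_+\phi_i|\ge\ln(1.6k)/\pi$ on the support of $\psi_i$.

The trace of the form on the traceless output weights is therefore at least
$$k\nu\cdot\frac12\cdot\frac1{3k}\cdot\frac{\ln^2(1.6k)}{\pi^2}=\frac{\nu\ln^2(1.6k)}{6\pi^2}.$$
The dimension is $(p-1)(p+2)/2$. If $p>m$, then $\nu=m$ and $q/m\le k+2$, so the mean eigenvalue is $\gtrsim mL^2/q^2$. If $p\le m$, then $\nu=p-1$, and it is $\gtrsim1/q$. ∎

## Appendix E. Proof of Theorem 3

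In this appendix and the next we rescale so that $\mathcal E=1$. The sample mean $\bar o=o_W+\xi/\sqrt\Lambda$ is a sufficient statistic. The Gaussian inequalities used below can be found in [18].

We begin with a form of the van Trees inequality [19].

**Lemma 5.** Let $\mathcal C\subset\mathbb R^n$ be a product of one or more spectral-norm balls of radius $\rho$, each centered at zero in a linear space of $k\times k$ matrices. Here $n$ is the total dimension. Suppose that $\mu(x)+\xi$ is observed, where $\mu$ is smooth and $\|D\mu\|_F^2\le\beta$ on $\mathcal C$. Then every estimator satisfies
$$\sup_{x\in\mathcal C}\mathbb E\|\hat x-x\|_F^2\gtrsim n\min\{n/\beta,\rho^2/k\}.$$

*Proof.* Put $\tau=\min\{\sqrt{n/\beta},\rho/(400\sqrt k)\}$ and draw $x\sim N(0,\tau^2I_n)$. Let $\pi_{\mathcal C}$ be the nearest-point projection onto $\mathcal C$.

Each factor of $x$ is an orthogonal projection of a $k\times k$ matrix with independent $N(0,\tau^2)$ entries. By Jensen's inequality, its expected spectral norm is at most $2\tau\sqrt k$. It therefore leaves its ball with probability at most $1/200$. The Cauchy–Schwarz inequality, applied to each factor, gives
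$$\mathbb E\|x-\pi_{\mathcal C}x\|_F^2\le\sqrt{3/200}\;n\tau^2\le n\tau^2/8 .$$

Generate the data as $\mu(\pi_{\mathcal C}x)+\xi$. We may assume $\hat x\in\mathcal C$. The gradient in $x$ of the joint log-density is
$$S=D(\mu\circ\pi_{\mathcal C})^T\xi-x/\tau^2 .$$
Since $\pi_{\mathcal C}$ is 1-Lipschitz, $\mathbb E\|S\|_F^2\le\beta+n/\tau^2\le2n/\tau^2$. Integration by parts gives $\mathbb E\langle\hat x-x,S\rangle=n$. Hence $\mathbb E\|\hat x-x\|_F^2\ge n\tau^2/2$, and the triangle inequality yields $\mathbb E\|\hat x-\pi_{\mathcal C}x\|_F^2\ge n\tau^2/8$. ∎

*Proof of (i).* Let $\mathcal C=\{\Delta\in\mathcal W_0:\|\Delta\|\le\rho\}$. The matrices $I+\Delta$ with $\Delta\in\mathcal C$ lie in a hyperplane at distance $\sqrt q$ from the origin, and their squared Frobenius norms are at most $2q$. Computing in two ways the area of the triangle with vertices $0$, $I+\Delta$ and $I+\Delta'$ gives
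$$\operatorname{err}(I+\Delta,I+\Delta')\ge\|\Delta-\Delta'\|_F/(2\sqrt q).$$

Given $\hat W$, choose $\hat\Delta\in\mathcal C$ to minimize $\operatorname{err}(\hat W,I+\hat\Delta)$. The triangle inequality gives
$$\|\hat\Delta-\Delta\|_F\le4\sqrt q\,\operatorname{err}(\hat W,I+\Delta).$$
Apply Lemma 5 with $\mu(\Delta)=\sqrt\Lambda\,o_{I+\Delta}$, $n=d$ and $k=q$. By Theorem 1 we may take $\beta\asymp F\Lambda$. The worst-case mean squared error is then
$$\gtrsim\frac dq\min\Big\{\frac d{F\Lambda},\frac{\rho^2}q\Big\},$$
which is (6). ∎

The upper bounds use the standard peeling argument for least squares.

**Lemma 6.** Suppose that $\|o_W-o_{W'}\|\asymp\|t_W-t_{W'}\|$ on $\mathcal D_\rho$ for a map $t$ into a Euclidean space. Suppose also that all differences $t_W-t_{W'}$ lie in a cone $\Gamma$ with $\mathbb E\sup\{\langle\xi,v\rangle:v\in\Gamma,\|v\|\le1\}\lesssim q$. Then the bi-level estimator over $\mathcal D_\rho$ satisfies $\mathbb E\|o_{\hat W}-o_W\|^2\lesssim q^2/\Lambda$ for all $W\in\mathcal D_\rho$.

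*Proof.* Let $Z(\delta)$ be the supremum of $\langle\xi,o_{W'}-o_W\rangle$ over $W'\in\mathcal D_\rho$ with $\|o_{W'}-o_W\|\le\delta$. The Sudakov–Fernique inequality gives $\mathbb EZ(\delta)\le c_1q\delta$ with an absolute constant $c_1$.

By optimality,
$$\|o_{\hat W}-o_W\|^2\le2\langle\xi,o_{\hat W}-o_W\rangle/\sqrt\Lambda .$$
Thus the event $\delta/2<\|o_{\hat W}-o_W\|\le\delta$ forces $Z(\delta)\ge\sqrt\Lambda\delta^2/8$. The function $Z(\delta)$ is $\delta$-Lipschitz in $\xi$. For $\delta\ge16c_1q/\sqrt\Lambda$, Gaussian concentration bounds the probability of the event by $\exp(-\Lambda\delta^2/512)$. Summing over dyadic $\delta$ proves the claim. ∎

*Proof of (ii).* Take $t_W=T_W/\sqrt{pq}$, rearranged as a multiple of the $p^2\times m^2$ matrix $\operatorname{vec}(Q)\operatorname{vec}(R^{-1})^T$. Differences have rank at most two. A standard Gaussian matrix of this size has expected spectral norm at most $p+m=q$, so the cone condition holds.

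Lemma 6 and (4) give $\mathbb E\operatorname{err}^2\lesssim(q/m)\,q^2/\Lambda$. In addition, any two points of $\mathcal D_\rho$ have error at most $4\rho$. ∎

*Proof of (iii).* Take an instance with $g^2\gtrsim F/q^2$. Put $\bar W=qW/\operatorname{tr}W$. Then $o_{\bar W}=o_W$, and $\|\bar W-I\|\le4\rho$ on $\mathcal D_\rho$.

Choose $\rho_0\le1/8$ so that $\|J_W-J\|\le g/2$ on $\mathcal D_{4\rho_0}$. Since $\bar W-\bar W'\in\mathcal W_0$, integration along a segment gives
$$\|o_W-o_{W'}-J(\bar W-\bar W')\|\le\tfrac12\|J(\bar W-\bar W')\|$$
on $\mathcal D_{\rho_0}$. Lemma 6 applies with $t_W=J\bar W$ and $\Gamma=J\mathcal W_0$, a subspace of dimension $d\le q^2$. Finally,
$$\operatorname{err}(W,W')^2\le\frac{\|\bar W-\bar W'\|_F^2}{q}\le\frac{4\|o_W-o_{W'}\|^2}{qg^2}.$$
This gives $\mathbb E\operatorname{err}^2\lesssim q^3/(F\Lambda)$. The bound $\operatorname{err}\le4\rho$ holds as before. ∎

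## Appendix F. Proof of Theorem 4

*Proof of (i).* For any signal $v$, inequality (7) and the bound $\|\Delta\|_F\le\sqrt q\|\Delta\|$ give
$$\mathbb E\sup_{\Delta\in\mathcal W,\ \|\Delta\|\le1/2}\langle\xi,P\Delta v\rangle\le\sqrt{mq}\,\|v\|.$$
By Sudakov's inequality, the set $\mathcal A(v)=\{-P\Delta v:\Delta\in\mathcal W,\ \|\Delta\|\le1/2\}$ contains a $\delta$-net whose size has logarithm $\lesssim mq\|v\|^2/\delta^2$. Fix one such net for each $v$ and $\delta$.

We cover the terms of (2) one at a time, as in the layerwise covering of [20]. Put $\delta_k=2^{-k/2}\varepsilon/14$. Given $W=I+\Delta\in\mathcal D$, let $v_0=z$. Let $v_{k+1}$ be a point nearest to $-P\Delta v_k$ in the $\delta_k$-net of $\mathcal A(v_k)$.

Since $\|v_k\|\le2^{-k}$, the number of possible sequences has logarithm
$$\lesssim\sum_kmq\,4^{-k}/\delta_k^2\lesssim mq/\varepsilon^2 .$$
The errors $r_k=\|v_k-(-P\Delta)^kz\|$ satisfy $r_0=0$ and $r_{k+1}\le r_k/2+\delta_k$. Hence $\sum_kr_k\le2\sum_k\delta_k\le\varepsilon/2$. Two weights with the same sequence thus have trajectories within distance $\varepsilon$. Form $\mathcal N$ by choosing one weight for each sequence that occurs.

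Now let $W'\in\mathcal N$ satisfy $\|u_{W'}-u_W\|\le\varepsilon$. Comparing the losses of $\hat W$ and $W'$ gives
$$\|u_{\hat W}-u_W\|^2\le\varepsilon^2+2\zeta\,(\|u_{\hat W}-u_W\|+\varepsilon)/\sqrt\Lambda ,$$
where $\zeta$ is the largest modulus among at most $|\mathcal N|$ standard normal variables. Since $\mathbb E\zeta^2\lesssim\ln(2|\mathcal N|)$, the risk is $\lesssim\varepsilon^2+mq/(\varepsilon^2\Lambda)$. Substituting $\varepsilon^4=mq/\Lambda$ proves (i). ∎

*Proof of (ii).* Replacing $\hat u$ by a nearest point of the family of candidate inputs at most doubles its error. Lower bounds for parameters therefore transfer to inputs whenever input distances dominate parameter distances.

If $p<2m$, then $m\asymp q$. On the delay instance, (4), (6) and $\Lambda\le q^3/m$ give a risk $\gtrsim1\ge\sqrt{mq/\Lambda}$.

Let $p\ge2m$. Since $m\le\sqrt{m\Lambda/q}\le q$, there is an integer $k$ with $m\le k\le p/2$ and $k\asymp\sqrt{m\Lambda/q}$. Put $\nu=\lfloor p/(2k)\rfloor$ and $n=\nu k^2\asymp qk$. Choose disjoint groups $I_1,I_1',\dots,I_\nu,I_\nu'$ of $k$ outputs each.

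Consider the weights $R=I$ and $Q=I+Z+Z^T$. Here $Z$ has a block of spectral norm at most $1/2$ in each position $(I_l,I_l')$ and is zero elsewhere. These weights belong to $\mathcal D$.

Suppose that $K$ acts only on the unprimed outputs and that $b$ is a unit vector supported on the primed outputs. Then $\mathcal E=1$ and
$$u_W=-(I+K^TK)^{-1}K^TZb, \tag{9}$$
which is linear in $Z$.

To choose $K$ and $b$, divide $[0,\pi]$ into $n$ equal arcs, indexed by $(l,i,j)$ with $l\le\nu$ and $i,j\le k$. On arc $(l,i,j)$ and its reflection, let $b(\omega)$ be the $j$th unit vector of $I_l'$. On the same set, let the columns of $G(\omega)$ be the $m$ cyclically consecutive unit vectors of $I_l$ starting from the $i$th. Then $\|G(\omega)\|=1$ and
$$\int\|G^TZb\|^2=(m/n)\|Z\|_F^2 .$$

Replace $G$ and $b$ by Fejér means of high order, multiply them by powers of $s$ to obtain polynomials, and normalize $b$. This preserves $\|G(\omega)\|\le1$, and it preserves the last identity within a factor of two. For $N$ larger than the sum of the two degrees, $K^TZb$ is the polynomial $G^TZb$. Hence $\|K\|\le1$, and (9) gives $\|u_W\|^2\asymp(m/n)\|Z\|_F^2$.

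Apply Lemma 5 to $\mu(Z)=\sqrt\Lambda\,u_W$ with $\beta\asymp m\Lambda$. Since $n/\beta\asymp qk/(m\Lambda)\asymp1/k$, the risk for $Z$ is $\gtrsim n/k$. The risk for $u_W$ is therefore $\gtrsim m/k\asymp\sqrt{mq/\Lambda}$. ∎
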